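\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sld}{\mathfrak{sl}_d}
\newcommand{\g}{\mathfrak{g}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On the reachability and observability of exchange networks with enough states per node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks in which neighboring nodes exchange their states, each node having $d$ basic states. The classical version is a gossip process whose mean follows the Laplacian consensus dynamics. The quantum version is the uniform Heisenberg network. An external processor has full access to a set $S$ of nodes. Let $\beta$ be the largest number of nodes that have the same neighbors one step closer to $S$; it is at most the maximum degree. For every connected graph and every $d\ge\beta+2$, we prove that the quantum network is reachable, and the classical one observable, if and only if the graph has none of three obstructions: an automorphism fixing $S$, a module, or a structure that we call a prism. For triangle-free graphs, $d\ge\beta+1$ suffices, automorphisms are the only obstruction, and the bound on $d$ is sharp. For trees and cycles the automorphism criterion holds for every $d\ge2$. Thus the number-theoretic obstructions of linear consensus on paths and cycles are absent from the exchange network. Finally, for $d=2$, almost every graph is reachable (observable) from each single node.
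\end{abstract}

\section{Introduction}

A long-standing goal in the control of network systems is to read reachability and observability from the communication graph. This is hardest when all links are identical, because genericity arguments are then unavailable. A symmetry fixing the control nodes is always an obstruction. The difficulty lies in finding all the others.

Parlangeli and Notarstefano \cite{PN} showed that, for Laplacian average consensus, the others can be arithmetic. A path with $n$ nodes is reachable (observable) from node $i$ exactly when $\gcd(n,2i-1)=1$. A cycle is reachable (observable) exactly when the gaps between consecutive control nodes are coprime. For instance, the path with six nodes is unobservable from node $2$, although no symmetry fixes that node.

Average consensus is the mean of a finer process, in which neighbors swap their values at random times. This suggests two questions. Do the arithmetic obstructions belong to the exchange process, or only to its mean? If they belong only to the mean, can the obstructions for the exchange process be listed on an arbitrary graph? The generator of this process is also the Hamiltonian of the uniform Heisenberg network. So the second question also asks which of these quantum networks can be made universal by acting on a few nodes.

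The related work falls in two areas. First, the linear problem was posed in \cite{Tanner}. Symmetries and equitable partitions give necessary conditions \cite{RJME,AG}, which are not sufficient. Exact conditions are available for special families, such as paths, cycles and grids \cite{PN,NP}. The linear theory also governs quantum networks restricted to a single excitation \cite{GS,BDHSY}. In that setting the condition $\gcd(n,2i-1)=1$ appears in \cite{WPS}.

Second, on the full state space of a Heisenberg network, the standard graph criterion is infection, also called zero forcing \cite{BBBG}. It is only sufficient, and with one control node it applies only to a path controlled from an end. Chains with fewer controls at the end node are studied in \cite{WBS}. When lack of symmetry implies controllability on a connected graph is asked in \cite{SSH}. For a different model, Ising networks under global fields, an automorphism criterion was conjectured and then disproved \cite{GMGZ}. We know of no earlier necessary and sufficient graph condition for exchange networks on general graphs.

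We make two contributions. First, we give such a condition for every connected graph and every set of control nodes, provided that the number $d$ of states per node is at least $\beta+2$. The parameter $\beta$ is at most the maximum degree, so a fixed $d$ serves bounded-degree networks of any size. There are exactly three obstructions, and one of them, the prism, appears to be new. For triangle-free graphs and $d\ge\beta+1$ we determine all operators that commute with the controlled dynamics. We also show that the criterion can fail at $d=\beta$, for every $\beta\ge2$.

Second, we treat small $d$, including qubits, on special graphs. For trees and cycles, symmetries are the only obstruction for every $d\ge2$. This answers the first question above. For $d=2$, one node suffices on almost every graph.

Section~\ref{sec:prelim} describes the model and reduces both problems to one algebraic test. Section~\ref{sec:comm} analyzes the operators involved in the test. Section~\ref{sec:main} contains the main theorems and examples.

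\paragraph*{Notation}
We write $\sld$ for the traceless complex $d\times d$ matrices, $\mathbf 1$ for the all-ones vector, and $\Sym(U)$ for the group of permutations of a set $U$. An unordered pair $\tau=\{u,v\}$ is identified with the transposition $(uv)$. For a permutation $g$, the image of the pair is $g(\tau)$, while $g\tau$ is the product of the two permutations.

\section{Preliminaries and problem set-up}
\label{sec:prelim}

\subsection{Preliminaries on graphs}

Let $G=(I,E)$ be a connected simple graph with $n$ nodes and maximum degree $\Delta$. Let $\NN_i$ be the set of neighbors of $i$. Fix a nonempty proper subset $S\subset I$ of \emph{control nodes}. The other nodes are \emph{followers}.

The \emph{layer} $I_k$ is the set of nodes at distance $k$ from $S$. The \emph{parents} of $i\in I_k$ are its neighbors in $I_{k-1}$, and $\ch(i)$ is the set of its neighbors in $I_{k+1}$. Two followers are \emph{siblings} if they have the same set of parents. We let $\beta$ be the size of the largest class of siblings. Siblings have a common neighbor, so $1\le\beta\le\Delta$.

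We define three \emph{obstructions}.
\begin{enumerate}
\item A \emph{symmetry} is an automorphism of $G$, other than the identity, that fixes each node of $S$.
\item A \emph{module} is a set $U$ of at least two followers such that each node outside $U$ is adjacent to all or none of $U$.
\item A \emph{prism} is a pair of disjoint sets of followers $U=\{u_1,\dots,u_m\}$ and $U'=\{u'_1,\dots,u'_m\}$, $m\ge2$, such that:
\begin{itemize}
\item each node outside $U\cup U'$ is adjacent to all or none of $U$, and to all or none of $U'$;
\item the edges between $U$ and $U'$ are either exactly the pairs $\{u_i,u_i'\}$, or exactly the pairs $\{u_i,u_j'\}$ with $i\ne j$;
\item the map $u_i\mapsto u_i'$ carries the graph induced on $U$ onto the graph induced on $U'$ (a \emph{straight} prism) or onto its complement (a \emph{complementary} prism).
\end{itemize}
\end{enumerate}
The last names follow the graph constructions in \cite{HHSM}.

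\begin{lemma}
\label{lem:small}
Every module, and at least one side of every prism, lies in a class of siblings. If $G$ is triangle-free or $\beta\le5$, then a module or a prism gives rise to a symmetry.
\end{lemma}

\begin{IEEEproof}
Take a node of the module or prism closest to $S$, say in $U\cap I_k$. Its parents lie outside the module or prism, so they are adjacent to all of $U$. Hence $U\subset I_k$, and all nodes of $U$ have the same parents.

If $G$ is triangle-free, $U$ contains no edge. If $\beta\le 5$, then $2\le|U|\le5$. In both cases the graph on $U$ has a nontrivial automorphism \cite{ER}. Apply it to $U$, and also to $U'$ in the case of a prism, and fix all other nodes.
\end{IEEEproof}

\subsection{Network of agents exchanging their states}

A \emph{configuration} is a vector $x\in\{1,\dots,d\}^I$, where $d\ge2$. Configurations index the standard basis $e_x$ of $\HH=(\C^d)^{\otimes I}$. A permutation $g$ of $I$ acts by $(gx)_{g(i)}=x_i$, and we also write $g$ for the operator $e_x\mapsto e_{gx}$. For a $d\times d$ matrix $X$, let $X_i$ be $X$ acting on factor $i$, and let $X_C=\sum_{i\in C}X_i$. Note that $gX_i=X_{g(i)}g$. Define
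\[
H=\sum_{\tau\in E}\tau,\qquad \LL=\sum_{\tau\in E}(\Id-\tau).
\]

In the \emph{classical network}, the endpoints of each edge swap their values at rate one, independently of the other edges. The distribution $p(t)$ of the configuration satisfies $\dot p=-\LL p$. In the \emph{quantum network}, each node is a $d$-level system and the Hamiltonian is $H$. This is the $SU(d)$ Heisenberg model, and $d=2$ is the spin-$1/2$ case.

\begin{remark}[Relation with average consensus]
Let $L$ be the Laplacian of $G$. The vector $z$ of expected node values satisfies $\dot z=-Lz$. Also, $\LL$ restricts to $L$ on the configurations with one value $2$ and all other values $1$.
\end{remark}

\subsection{Network reachability and observability}

In the classical network, a processor can read and overwrite the values at the control nodes. An \emph{experiment} is a finite sequence of steps. Each step waits for a prescribed time, reads a prescribed control node, and writes a prescribed value there. The network is \emph{observable} from $S$ if any two distinct initial distributions give different distributions of the readings in some experiment.

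In the quantum network, the processor applies piecewise constant Hermitian matrices $X^{(\ell)}(t)$ at the control nodes:
\[
\mathrm i\,\dot V(t)=\Big(H+\sum_{\ell\in S}X^{(\ell)}_\ell(t)\Big)V(t),\qquad V(0)=\Id .
\]
The network is \emph{reachable} from $S$ if every unitary operator on $\HH$ can be obtained as $V(t)$. Let $\g$ be the complex Lie algebra generated by $H$ and all $X_\ell$, with $\ell\in S$ and $X\in\C^{d\times d}$. By the rank condition on compact groups \cite{JS}, reachability is equivalent to $\g=\End(\HH)$.

Unlike a linear input, access to a node here means access to its whole local state.

\subsection{An algebraic test and standard results}

Let $\KK$ be the algebra of operators that commute with $H$ and with all $X_\ell$, $\ell\in S$. It plays the role of the unobservable eigenvectors in the linear theory. The next lemma is proved in Appendix~\ref{app:test}.

\begin{lemma}[Commutant test]
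\label{lem:test}
The network is observable from $S$ if and only if $\KK=\C\,\Id$. Reachability implies $\KK=\C\,\Id$, and the converse holds if $d\ge3$.
\end{lemma}

We use two classical theorems \cite{GW}. By \emph{Burnside's theorem}, an algebra of operators acting irreducibly on a complex space of finite dimension greater than one contains all operators. By \emph{Schur--Weyl duality}, the operators on $(\C^d)^{\otimes D}$ that commute with all $Y_D$, $Y\in\sld$, are the linear combinations of permutations of $D$.

\section{Operators commuting with the controlled network}
\label{sec:comm}

We study $\KK$ in three steps. We show that its elements are combinations of layer-preserving permutations. We then turn commutation with $H$ into an identity in the group algebra. Finally, we extract an obstruction from that identity.

We begin with a lemma about acting on sets of nodes collectively. Intersections of collectively controlled sets are used for oscillator networks in \cite{CE}. A splitting by parity, similar to (iii) below, is used for Ising couplings in \cite{MYAZ}.

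\begin{lemma}
\label{lem:cut}
Let $\mathfrak m\subset\End(\HH)$ be a complex Lie algebra containing $H$. Call a set $C\subset I$ \emph{addressable} if $X_C\in\mathfrak m$ for all $X\in\sld$.
\begin{enumerate}
\item Intersections, unions and differences of addressable sets are addressable.
\item If $C$ is addressable, then for all $X,Y\in\sld$ the algebra $\mathfrak m$ contains
\[
T_C(X,Y)=\sum_{i\in C}\ \sum_{j\in\NN_i\setminus C}X_iY_j .
\]
\item If $C$ is addressable, so is $\{j\notin C: |\NN_j\cap C|\equiv1 \bmod d\}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $[X_C,Y_D]=[X,Y]_{C\cap D}$, and commutators span $\sld$. This gives intersections, and the rest of (i) follows by linearity.

For (ii), let $Z^a$ be a basis of $\sld$ that is orthonormal for the form $\operatorname{tr}(XY)$. Then
\begin{equation}
(ij)=\tfrac1d\,\Id+\sum_aZ^a_iZ^a_j .
\label{eq:swap}
\end{equation}
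So $H=H_0+\sum_aT_C(Z^a,Z^a)$, where $H_0$ commutes with every $X_C$. Also $[X_C,T_C(Z,Y)]=T_C([X,Z],Y)$. Hence $\mathfrak m$ contains $\sum_aT_C(\phi(Z^a),Z^a)$ for every $\phi$ in the algebra generated by the maps $\operatorname{ad}X$. Since $\sld$ is simple, Burnside's theorem allows every linear map $\phi$. Take $\phi(Z)=\operatorname{tr}(ZY)X$.

For (iii), take $X=\operatorname{diag}(1,\dots,1,1-d)$ and put $M_j=X_{\NN_j\cap C}$ for $j\notin C$. These operators are diagonal and act only on $C$. The eigenvalues of $M_j$ are integers congruent to $|\NN_j\cap C|$ modulo $d$. By (ii), $\sum_jM_jY_j\in\mathfrak m$ for all $Y\in\sld$. Repeated commutators give $\sum_jq(M_j)Y_j\in\mathfrak m$ for every polynomial $q$ with $q(0)=0$. Choose $q$ to agree, on the integers in $[-dn,dn]$, with the indicator of the residue $1$ modulo $d$.
\end{IEEEproof}

Let $G_0$ be obtained from $G$ by deleting all edges inside layers. Let $\Gamma$ be the group of automorphisms of $G_0$ that fix each node of $S$. Let $\Gamma_k$ be the corresponding group for the subgraph of $G_0$ induced on $I_0\cup\dots\cup I_k$. These groups preserve layers and the sibling relation.

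A configuration is \emph{separating} if distinct siblings carry distinct values. There are separating configurations that use only the values $1,\dots,\beta$.

\begin{lemma}
\label{lem:free}
If $x$ is separating and $h\in\Gamma$ is not the identity, then $hx$ and $x$ differ at two nodes that are siblings. In particular, the configurations $gx$, $g\in\Gamma$, are distinct. The same holds for $\Gamma_k$.
\end{lemma}

\begin{IEEEproof}
In the first layer where $h$ moves a node, it preserves each class of siblings. It therefore moves two siblings. Since $x$ is injective on their class, both values change.
\end{IEEEproof}

\begin{proposition}[Reduction to permutations]
\label{prop:span}
If $d\ge\beta+1$, every $K\in\KK$ is a linear combination of elements of $\Gamma$.
\end{proposition}

\begin{IEEEproof}
We prove by induction on $k$ that
\begin{equation}
K=\sum_{g\in\Gamma_k}g\otimes K_g,
\label{eq:ind}
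\end{equation}
where the $K_g$ act on the layers after $I_k$. For $k=0$ this holds because $K$ commutes with all operators on the control nodes. At the last layer it is the claim.

Assume \eqref{eq:ind}, and let $C=I_0\cup\dots\cup I_k$. Then $K$ commutes with every $X_C$. Apply Lemma~\ref{lem:cut}(ii) to the Lie algebra of operators commuting with $K$. It shows that $K$ commutes with $\sum_{i\in I_k}X_i\otimes Y_{\ch(i)}$. That is,
\[
\sum_{g\in\Gamma_k}\sum_{i\in I_k}gX_i\otimes R_{g,i}=0,\qquad
R_{g,i}=K_gY_{\ch(i)}-Y_{\ch(g(i))}K_g .
\]
Take $X$ diagonal and traceless, with distinct entries $\xi_1,\dots,\xi_d$. Apply the first factor to $e_x$, where $x$ is a separating configuration on $C$. By Lemma~\ref{lem:free},
\[
\sum_{i\in I_k}\xi_{x_i}R_{g,i}=0\qquad\text{for each }g .
\]
Start from an $x$ with values at most $\beta$, and change one value $x_i$ to $d$. The result is still separating. Subtracting the two equations gives $R_{g,i}=0$.

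Fix $g$ with $K_g\ne0$. Consider the pairs $(A,B)$ of subsets of $I_{k+1}$ such that $K_gY_A=Y_BK_g$ for all $Y\in\sld$. They include every $(\ch(i),\ch(g(i)))$. As in Lemma~\ref{lem:cut}(i), they are closed under componentwise intersection and difference. For nonempty $P\subset I_k$, let $D(P)$ be the possibly empty set of nodes whose set of parents is exactly $P$. We obtain
\begin{equation}
K_gY_{D(P)}=Y_{D(g(P))}K_g .
\label{eq:inter}
\end{equation}
Exponentiate this relation with $Y=\frac{2\pi\mathrm i}{d}\operatorname{diag}(1,\dots,1,1-d)$, for which $e^Y=e^{2\pi\mathrm i/d}\Id$. It follows that $|D(P)|\equiv|D(g(P))|$ modulo $d$. Both sizes are less than $d$, so they are equal.

Thus some permutation $g'$ of $I_{k+1}$ maps each $D(P)$ onto $D(g(P))$. By \eqref{eq:inter}, $(g')^{-1}K_g$ commutes with every $Y_{D(P)}$. Schur--Weyl duality, applied to each class, gives
\[
K_g=\sum_\sigma g'\sigma\otimes K_{g,\sigma},\qquad \sigma\in\prod_P\Sym(D(P)),
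\]
with $K_{g,\sigma}$ acting on the layers after $I_{k+1}$. Each $g'\sigma$ extends $g$ to an element of $\Gamma_{k+1}$. This proves \eqref{eq:ind} for $k+1$.
\end{IEEEproof}

It remains to account for the edges inside layers. Let $a(\tau)=1$ if $\tau\in E$ and $a(\tau)=0$ otherwise. Put $\delta_g(\tau)=a(\tau)-a(g(\tau))$. For $K=\sum_gc_g\,g$ we have
\begin{equation}
KH-HK=\sum_g\sum_\tau c_g\,\delta_g(\tau)\,g\tau .
\label{eq:comm}
\end{equation}
Call a pair \emph{horizontal} if it consists of two followers in the same layer. For $g\in\Gamma$, only horizontal pairs can have $\delta_g(\tau)\neq0$.

\begin{proposition}[Triangle-free graphs]
\label{prop:tf}
If $G$ is triangle-free and $d\ge\beta+1$, then $\KK$ is spanned by the identity and the symmetries.
\end{proposition}

\begin{IEEEproof}
Symmetries belong to $\KK$. Conversely, let $K=\sum_{g\in\Gamma}c_g\,g\in\KK$, and fix $g$ with $c_g\ne0$. Siblings are never adjacent, so pairs of siblings do not contribute to \eqref{eq:comm}.

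Apply \eqref{eq:comm} to $e_x$, with $x$ separating, and read the coefficient of $e_{gx}$. A term $gh\tau$, $h\in\Gamma$, contributes only if $\tau x=h^{-1}x$. As $\tau$ is not a pair of siblings, Lemma~\ref{lem:free} forces $h$ to be the identity. Hence
\[
F(x):=\sum_{\tau:\ \tau x=x}\delta_g(\tau)=0\qquad\text{for all separating }x .
\]
Let $\{u,v\}$ be a horizontal pair of non-siblings. Choose a separating $x$ with values at most $\beta$ and $x_u=x_v=1$. Obtain $x^u$, $x^v$ and $x^{uv}$ by changing the indicated values to $d$. All are separating, so
\[
0=F(x)-F(x^u)-F(x^v)+F(x^{uv})=2\,\delta_g(\{u,v\}).
\]
Thus $\delta_g$ vanishes on all pairs, and $g$ is an automorphism of $G$.
\end{IEEEproof}

When $d<n$, the permutations of $I$ are linearly dependent as operators on $\HH$. We show next that two spare values rule out any dependence among those occurring in \eqref{eq:comm}.

\begin{proposition}[Linear independence]
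\label{prop:indep}
Let $\mathcal F$ be the set of permutations of the form $g$ or $g\tau$, with $g\in\Gamma$ and $\tau$ horizontal. If $d\ge\beta+2$, the elements of $\mathcal F$ are linearly independent operators.
\end{proposition}

\begin{IEEEproof}
For a horizontal pair $\tau=\{u,v\}$, let $W_u$ be the set of nodes adjacent in $G_0$ to $u$ but not to $v$. Define $W_v$ likewise, and let $W(\tau)=W_u\cup W_v$. This set avoids the layer of $\tau$. It is empty exactly when $\tau\in\Gamma$.

Suppose that $\sum_{\pi\in\mathcal F}r_\pi\pi=0$. We show that $r_{g\tau}=0$, first for all pairs with $|W(\tau)|\ge3$ and then for those with $|W(\tau)|\in\{1,2\}$. Multiplying the relation on the left by $g^{-1}$, we may assume that $g$ is the identity.

If $|W(\tau)|\ge3$, let $Q$ consist of two nodes that are both in $W_u$ or both in $W_v$. Otherwise let $Q=W(\tau)$. Start from a separating configuration with values at most $\beta$. Give $u$ and $v$ the values $d-1$ and $d$, and give the nodes of $Q$ distinct values from $\{d-1,d\}$. Call the result $x$, and let $y=\tau x$. Both are separating. The relation implies
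\[
\sum_{\pi:\ \pi x=y}r_\pi=0 .
\]
Each modified node has a value that is unique in its layer. So every $\pi$ in this sum swaps $u$ and $v$ and fixes each node of $Q$. Write $\pi=h\tau'$, where $h\in\Gamma$ and $\tau'$ is horizontal or the identity.

If $\tau'=\tau$, then $hy=y$, and $\pi=\tau$ by Lemma~\ref{lem:free}.

Otherwise $\tau'$ fixes at least one of $u,v$, and $h$ maps that node to the other. Then $h$ fixes no node of $W(\tau)$, so $\tau'$ moves every node of $Q$. In particular, $\tau'$ lies in a different layer from $\tau$. Hence $h$ swaps $u$ and $v$, and so it swaps $W_u$ and $W_v$. This excludes $|W(\tau)|=1$. Therefore $\tau'=Q=\{w,w'\}$ and $h(w)=w'$, so one of $w,w'$ lies in $W_u$ and the other in $W_v$.

For $|W(\tau)|\ge3$ this contradicts the choice of $Q$, and we conclude that $r_\tau=0$.

In the remaining case $W(\tau)=\tau'$ and $W(\tau')\supset\tau$. If $|W(\tau')|\ge3$, we already know that $r_\pi=0$. If $W(\tau')=\tau$, then $s=\tau'\tau$ belongs to $\Gamma$. So $\pi=(hs)\tau$, and $\pi=\tau$ as above. Again $r_\tau=0$.

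What is left is a relation among elements of $\Gamma$. It is trivial by Lemma~\ref{lem:free}.
\end{IEEEproof}

The last step does not involve $d$.

\begin{proposition}[From the group algebra to the graph]
\label{prop:three}
Let $K=\sum_gc_g\,g$ be an element of the group algebra of $\Sym(I)$, supported on permutations that fix each node of $S$. Suppose that $K$ commutes with $\sum_{\tau\in E}\tau$ and is not a multiple of the identity. Then $G$ has a symmetry, a module or a prism.
\end{proposition}

\begin{IEEEproof}
Color each pair of nodes by its orbit under the group generated by $\{g:c_g\ne0\}$. Let $\Lambda$ be the group of all permutations that fix each node of $S$ and preserve all colors. It contains the former group and has the same orbits on pairs.

For a transposition $\tau\notin\Lambda$, a \emph{partner} is a transposition $\tau'\ne\tau$ with $\tau\tau'\in\Lambda$. We claim that a partner is unique and disjoint from $\tau$. A pair containing a control node has no partner. For a pair of followers $\tau=\{u,v\}\notin\Lambda$, some node $w$ gives $\{u,w\}$ and $\{v,w\}$ different colors. Call such a node a witness. A $3$-cycle in $\Lambda$ through $u$ and $v$ would leave no witness, inside or outside the cycle. So a partner $\tau'$ is disjoint from $\tau$. Since $\tau\tau'$ swaps $u$ and $v$, it moves every witness and permutes the witnesses. Hence $\tau'$ is the set of witnesses, which proves the claim. Note that $\tau$ is in turn the partner of $\tau'$.

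Let $c_g\ne0$ and $\tau\notin\Lambda$, and read the coefficient of the permutation $g\tau$ in \eqref{eq:comm}. An equality $g'\tau'=g\tau$ with $c_{g'}\neq0$ requires $\tau\tau'\in\Lambda$. If $\tau$ has no partner, we get $\delta_g(\tau)=0$. If it has partner $\tau'$, put $s=\tau\tau'$. Since $s(\tau')=\tau'$, we get
\[
c_g\,\delta_g(\tau)+c_{gs}\,\delta_g(\tau')=0 .
\]
The same holds with $\tau$ and $\tau'$ exchanged. So $\delta_g(\tau)$ and $\delta_g(\tau')$ are both zero or both in $\{1,-1\}$.

The group $\Lambda$ preserves the partner relation, and its orbits on pairs are generated by the $g$ with $c_g\ne0$. We conclude:
\begin{itemize}
\item[(a)] $a(\tau)$ is $\Lambda$-invariant on the pairs $\tau\notin\Lambda$ without a partner;
\item[(b)] the parity of $a(\tau)+a(\tau')$ is $\Lambda$-invariant on the pairs with a partner.
\end{itemize}

Call an element of $\Lambda$ \emph{short} if it is a transposition or a product of two disjoint transpositions. Let $N$ be the group generated by the short elements. A pair whose nodes lie in different orbits of $N$ is not in $\Lambda$ and has no partner. By (a), $\Lambda$ preserves adjacency between different orbits of $N$.

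If $N$ is trivial, all elements of $\Lambda$ are automorphisms, and there is a symmetry. Otherwise let $U$ be an orbit of $N$ with at least two nodes. If $U$ is a module, we are done.

If it is not, there are a node $w\notin U$, a short element $s$, and nodes $u$ and $v=s(u)$ of $U$, such that $w$ is adjacent to $u$ but not to $v$. Then $s$ must move $w$. So $s=(uv)(ww')$, with $w,w'$ in another orbit $U'$, and $w'$ is adjacent to $v$ but not to $u$. Any other node of $U$ is fixed by $s$, so it is adjacent to both or neither of $w,w'$.

Thus no other node of $U$ has the same neighbors in $U'$ as $u$. By transitivity, the nodes of $U$ have pairwise distinct sets of neighbors in $U'$. The same holds with $U$ and $U'$ exchanged. Hence an element of $N$ fixes $U$ pointwise if and only if it fixes $U'$ pointwise.

It follows that every short element that moves a node of $U\cup U'$ is the product of a transposition of $U$ and a transposition of $U'$. Let $N_0$ be the group these elements generate. It fixes all other nodes, and acts transitively and faithfully on each of $U$ and $U'$. A transitive group generated by transpositions is the full symmetric group. So we get an isomorphism $\Sym(U)\to\Sym(U')$ that sends transpositions to transpositions. Such an isomorphism is induced by a bijection $u_i\mapsto u_i'$.

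We check that $(U,U')$ is a prism. Invariance under $N_0$ makes each outside node adjacent to all or none of each side. It also makes the adjacency of $u_i$ and $u_j'$ depend only on whether $i=j$, and we saw that this adjacency is not constant. Finally, $(u_iu_j)\notin\Lambda$, because $u_i$ and $u_j$ have different neighbors in $U'$. Its partner is $(u_i'u_j')$. By (b), the parity of $a(\{u_i,u_j\})+a(\{u_i',u_j'\})$ is the same for all $i\ne j$. The prism is straight if this parity is even, and complementary if it is odd.
\end{IEEEproof}

\section{Reachability and observability of exchange networks}
\label{sec:main}

\subsection{Reachability and observability of general graphs}

\begin{theorem}[General graphs]
\label{thm:main}
Let $G$ be a connected graph and $S$ a nonempty proper set of nodes.
\begin{enumerate}
\item If $d\ge\beta+2$, the network is reachable (observable) from $S$ if and only if there is no symmetry, no module and no prism.
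\item If $G$ is triangle-free and $d\ge\beta+1$, the network is reachable (observable) from $S$ if and only if there is no symmetry.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose first that $d\ge3$. By Lemma~\ref{lem:test}, both properties are equivalent to $\KK=\C\,\Id$. Statement (ii) is then a consequence of Proposition~\ref{prop:tf}.

For (i), let $K\in\KK$ be non-scalar. By Proposition~\ref{prop:span}, $K=\sum_{g\in\Gamma}c_g\,g$. The right side of \eqref{eq:comm} is supported on $\mathcal F$ and vanishes as an operator. By Proposition~\ref{prop:indep}, it vanishes in the group algebra. Proposition~\ref{prop:three} now gives an obstruction.

Conversely, each obstruction gives a non-scalar element of $\KK$. A symmetry is itself such an element.

For a module $U$, let $K$ be the average of all permutations of $U$. It is the projection onto the tensors that are symmetric in $U$. For an edge $\tau$ inside $U$ we have $\tau K=K\tau=K$. The sum of the other edges commutes with $\Sym(U)$. So $K\in\KK$.

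For a prism, let $\sigma\in\Sym(\{1,\dots,m\})$ act on both sides at once, and put
\[
K=\frac1{m!}\sum_\sigma\chi(\sigma)\,\sigma .
\]
Here $\chi$ is the sign for a straight prism, and $\chi=1$ for a complementary one. Then $K$ projects onto the alternating or the symmetric tensors in $(\C^d\otimes\C^d)^{\otimes m}$. It is non-scalar, since $2\le m\le\beta<d$ by Lemma~\ref{lem:small}.

Let $H_1$ be the sum of the edges inside $U$ and inside $U'$. Then $H-H_1$ commutes with every $\sigma$. For $\tau=(u_iu_j)$ and $\tau'=(u_i'u_j')$ we have $\tau'K=\mp\tau K$ and $K\tau'=\mp K\tau$, with the minus sign in the straight case. In that case $H_1K=KH_1=0$. In the complementary case $H_1K=H_2K$ and $KH_1=KH_2$, where $H_2$ is the sum of all transpositions of $U$. Since $H_2$ commutes with $K$, again $K\in\KK$.

The only case with $d=2$ is (ii) with $\beta=1$. There is then no symmetry, since each follower is determined by its parents. Apply Lemma~\ref{lem:cut} to $\mathfrak m=\g$. If all nodes up to layer $k$ are individually addressable, then so are the sets $\ch(i)$, $i\in I_k$, and hence the individual nodes of $I_{k+1}$. Lemma~\ref{lem:single} below completes the proof.
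\end{IEEEproof}

\begin{remark}[Modules and prisms are both needed]
Take a graph on a set $U$ of six nodes with no nontrivial automorphism, and join one control node to all of $U$. Then $U$ is a module, and there is no symmetry.

Now add a copy $U'$ carrying the complementary graph, and join each $u_i$ to $u_i'$. This graph has $13$ nodes and no symmetry. It has no module either: by Lemma~\ref{lem:small} a module would lie in $U$, and $u_i'$ distinguishes $u_i$ from the other nodes of $U$. But $(U,U')$ is a prism, and the operator $K$ above shows that the network is unreachable (unobservable) for every $d\ge2$.
\end{remark}

\begin{corollary}
\label{cor:main}
\begin{enumerate}
\item Let $d\ge\beta+2$. If the linear consensus network on $G$ is reachable from $S$, then the exchange network is reachable (observable) from $S$.
\item Let $\Delta\le5$ and $d\ge\Delta+2$. The network is reachable (observable) from $S$ if and only if there is no symmetry.
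\item The criterion in (ii) also holds for triangle-free grids, cylinders and tori of dimension $D$, when $d\ge2D+1$.
\item For fixed $\Delta$ and $d\ge\Delta+2$, reachability (observability) can be decided in time polynomial in $n$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For (i), consider the vectors in $\mathbb R^n$ that are constant on the orbits of a symmetry, on a module, or on each side of a prism. They form a proper $L$-invariant subspace containing the input directions. So linear reachability excludes all three obstructions.

Statement (ii) follows from Lemma~\ref{lem:small}, and (iii) from $\beta\le2D$. For (iv), modules and prisms have at most $2\Delta$ nodes and can be enumerated. Symmetries are found by the algorithm of Luks \cite{Luks}.
\end{IEEEproof}

As an example, take an $n_1\times n_2$ grid with $2\le n_1<n_2$, controlled from one corner. Here $\beta=2$ and there is no symmetry, so the network is reachable (observable) for all $d\ge3$. The linear network on the same grid needs at least $\gcd(n_1,n_2)-1$ control nodes, because that is a lower bound on the multiplicity of the Laplacian eigenvalue $4$.

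Next we show that a condition on $d$ is necessary. The construction adapts the singlet eigenstates of Shastry and Sutherland \cite{SS}.

\begin{proposition}[Sharpness]
\label{prop:sharp}
For every $d\ge2$ there are a connected bipartite graph and a set $S$, with $\beta=d$ and none of the three obstructions, such that the network is unreachable (unobservable) from $S$.
\end{proposition}

\begin{IEEEproof}
For $t\in\mathbb Z/4d\mathbb Z$, take a block $B_t=\{(t,0),\dots,(t,d-1)\}$ and a control node joined to all of $B_t$. For $1\le i\le d-1$, join $(t,i)$ to all of $B_{t+2i-1}$. Between two blocks there is at most one such star. The graph is connected and bipartite, and the classes of siblings are the blocks.

An automorphism fixing $S$ preserves each block. For $i\ge1$ it fixes $(t,i)$, which is the only node of $B_t$ with a neighbor in $B_{t+2i-1}$. So there is no symmetry. By Lemma~\ref{lem:small}, there is no obstruction at all.

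Consider the subspace of vectors that are alternating in each block. It is nonzero and proper, and it is invariant under the controls. Since $|B_t|=d$, it is annihilated by $Z_{B_t}$ for all $Z\in\sld$. By \eqref{eq:swap}, each star $\sum_{j\in B_t}(vj)$, $v\notin B_t$, acts on it as the identity. As $H$ is a sum of such stars, the orthogonal projection onto this subspace belongs to $\KK$.
\end{IEEEproof}

\subsection{Reachability and observability of trees, cycles and random graphs}

In this subsection there is no condition relating $d$ and $\beta$. Addressability refers to $\mathfrak m=\g$. Each control node is addressable, and by Lemma~\ref{lem:cut}(iii) the set of neighbors of an addressable node is addressable.

\begin{lemma}
\label{lem:single}
Let $d\ge2$. If every single node is addressable, the network is reachable and observable.
\end{lemma}

\begin{IEEEproof}
For an edge $\{i,j\}$, take commutators of $T_{\{i\}}(X,Y)$ with operators at $j$. This shows that $\g$ contains all operators supported on that edge. On a connected graph these generate $\End(\HH)$, by the universality of two-body gates \cite{BB}. Observability follows from Lemma~\ref{lem:test}.
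\end{IEEEproof}

\begin{theorem}[Trees and cycles]
\label{thm:tree}
Let $G$ be a tree or a cycle, and let $d\ge2$. The network is reachable (observable) from $S$ if and only if there is no symmetry.
\end{theorem}

\begin{IEEEproof}
A symmetry belongs to $\KK$, so the condition is necessary. Assume that there is none. We use Lemma~\ref{lem:cut} to verify the hypothesis of Lemma~\ref{lem:single}.

Root a tree at one control node. Each node of depth $k+1$ has exactly one neighbor of depth at most $k$. By induction, the nodes of each depth form an addressable set.

The \emph{type} of a node is the isomorphism class of its rooted subtree, with the control nodes individually labeled. Since there is no symmetry, a node has at most one child of each type. Suppose that the nodes of depth $k+1$ and any given type form an addressable set. By Lemma~\ref{lem:cut}(iii), so do the nodes of depth $k$ having a child of that type. A type is determined by the label of the node and the set of types of its children. So, starting from the greatest depth, the nodes of any given depth and type form an addressable set.

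Each node other than the root is the only neighbor of its parent with its depth and type. Starting from the root, every node is therefore addressable.

On a cycle without symmetry, there are control nodes $\ell,\ell'$ at distance $r$, with $0<r<n/2$. For each $k<n/2$, the nodes at distance $k$ from $\ell$ form an addressable set, as for the tree. The set for $k=r-1$ meets $\NN_{\ell'}$ in exactly one node. So two adjacent nodes are addressable. Taking neighborhoods and differences then gives all nodes in turn.
\end{IEEEproof}

\begin{corollary}
Let $d\ge2$. A path is reachable (observable) from every node except its central node, if it has one. A cycle is reachable (observable) from two distinct nodes if and only if they are not antipodal.
\end{corollary}

Thus the arithmetic conditions of \cite{PN} do not carry over to the exchange network. Every path with an even number of nodes is reachable from each node, while the linear network requires $n$ to be a power of two. Every odd cycle is reachable from each pair, while the linear network requires $n$ to be prime.

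The last result is proved in Appendix~\ref{app:random}.

\begin{theorem}[Almost all qubit networks]
\label{thm:random}
Let $d=2$, and let $G$ be uniformly distributed among the graphs on $n$ labeled nodes. With probability $1-O(1/n)$, the graph is connected and the network is reachable (observable) from each single node.
\end{theorem}

\section{Conclusions}

For $d\ge\beta+2$, symmetries, modules and prisms account for every loss of reachability (observability) in an exchange network. For triangle-free graphs, $d\ge\beta+1$ is the exact range in which the symmetry criterion always holds.

We have not settled the case $d=\beta+1$ for general graphs with triangles. For $d\le\beta$, Proposition~\ref{prop:sharp} shows that further obstructions exist, and their classification remains open.

\appendix

\subsection{Proof of Lemma~\ref{lem:test}}
\label{app:test}

Let $\mathcal A$ be the unital algebra generated by $H$ and the $X_\ell$, $\ell\in S$. It is closed under adjoints. It is spanned by products of the operators $e^{-t\LL}$ and of the matrix units $(E_{ba})_\ell$, which describe reading $a$ and writing $b$. The probabilities of sequences of readings are the numbers $\mathbf 1^TAp$, with $A$ such a product. Hence $p$ and $p'$ are indistinguishable exactly when $p-p'$ is orthogonal to $\mathcal A\mathbf 1$.

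The space $\mathcal A\mathbf 1$ is spanned by real vectors and contains $\mathbf 1$. Any real vector orthogonal to $\mathbf 1$ is a multiple of a difference of distributions. So observability is equivalent to $\mathcal A\mathbf 1=\HH$.

If $\mathcal A\mathbf 1\ne\HH$, the orthogonal projection onto it is a non-scalar element of $\KK$. Conversely, let $\mathcal A\mathbf 1=\HH$ and $K\in\KK$. Since $G$ is connected, $\ker\LL$ is the space of symmetric tensors, and it contains $K\mathbf 1$. Let $J$ be the orthogonal projection of $\C^d$ onto its all-ones vector. The vector $K\mathbf 1$ is fixed by $J_\ell$, and by symmetry by every $J_i$. Thus $K\mathbf 1=c\mathbf 1$, and $K-c\,\Id$ vanishes on $\mathcal A\mathbf 1=\HH$.

Reachability implies $\KK=\C\,\Id$, because $\KK$ commutes with $\g$. For the converse we use a decomposition studied in \cite{KOM}. Let $d\ge3$ and $\KK=\C\,\Id$. Fix $\ell\in S$ and write $\HH=\C^d\otimes\HH'$. Decomposing under the adjoint action of $\sld$ at $\ell$ gives
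\[
\g=(\sld\otimes\mathcal G)\oplus(\Id\otimes\mathcal B)
\]
for subspaces $\mathcal G,\mathcal B$ of $\End(\HH')$. The space $\mathcal G$ contains $\Id$, is closed under adjoints, and satisfies $[\mathcal B,\mathcal G]\subset\mathcal G$. It is closed under products, since
\[
[E_{12}\otimes A,E_{23}\otimes B]=E_{13}\otimes AB .
\]
So $\mathcal M=\C^{d\times d}\otimes\mathcal G$ is a $*$-algebra with $[\g,\mathcal M]\subset\mathcal M$.

Derivations of a finite-dimensional $*$-algebra of operators are inner. Hence each element of $\g$ is the sum of an element of $\mathcal M$ and an operator commuting with $\mathcal M$. The center of $\mathcal M$ therefore lies in $\KK$ and is trivial. Thus $\HH=\HH_1\otimes\HH_2$ with $\mathcal M=\End(\HH_1)\otimes\Id$, and every element of $\g$ has the form $A_1\otimes\Id+\Id\otimes A_2$.

Let $\ell'\ne\ell$ be a control node, and let $P$ be a rank-one orthogonal projection of $\C^d$. The operator $P_{\ell'}$ has the above form and only two eigenvalues, so it acts on $\HH_1$ alone or on $\HH_2$ alone. Suppose the latter. Let $\rho$ be the normalized trace over the top eigenspace of $H$. That eigenspace is a tensor product of subspaces of $\HH_1$ and $\HH_2$, so $\rho(P_\ell P_{\ell'})=\rho(P_\ell)\rho(P_{\ell'})$. But it is also the space of symmetric tensors, for which
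\[
\rho(P_\ell P_{\ell'})=\frac{2}{d(d+1)}\ne\frac1{d^2}=\rho(P_\ell)\rho(P_{\ell'}).
\]
So all controls act on $\HH_1$.

Every operator on $\HH_2$ that commutes with the $\HH_2$-part of $H$ now lies in $\KK$. This forces $\dim\HH_2=1$, that is, $\mathcal G=\End(\HH')$. Finally, $[X\otimes A,X\otimes B]=X^2\otimes[A,B]$ shows that $\mathcal B$ contains all traceless operators. Since $\Id\in\g$, we get $\g=\End(\HH)$.

\subsection{Proof of Theorem~\ref{thm:random}}
\label{app:random}

Fix the control node $\ell$. Let $A=\NN_\ell$, and let $B$ be the set of nodes outside $A\cup\{\ell\}$ with an odd number of neighbors in $A$. Both sets are addressable. Except with probability $e^{-\Omega(n)}$, we have $|A|,|B|\ge n/5$, and the nodes outside $A\cup\{\ell\}$ have distinct nonempty sets of neighbors in $A$. In that event $G$ is connected, and by Lemmas~\ref{lem:cut} and~\ref{lem:single} it suffices that each node of $A$ be addressable.

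Condition only on the sets $A$ and $B$, with $|A|,|B|\ge n/5$. Over $\mathbb F_2$, let $a_0$ and $b_0$ be the all-ones vectors on $A$ and $B$. The $A\times B$ adjacency matrix $M$ is uniform subject to $M^Ta_0=b_0$. Define
\[
a_{t+1}=Mb_t,\qquad b_{t+1}=M^Ta_{t+1}.
\]
By Lemma~\ref{lem:cut}, the supports of all these vectors are addressable.

Reveal $a_1,b_1,a_2,\dots,a_k$ in this order, where $k=\lceil4\log_2n\rceil$. Call the history \emph{regular} if no nontrivial combination of the known vectors $a_s$, or of the known vectors $b_s$, has at most two nonzero entries. For large $n$ the initial history is regular.

Given a regular history ending with $b_t$, the matrix $M$ is uniform on a coset of the space
\[
\{M_0:\ M_0b_s=0\ \ (s<t),\quad M_0^Ta_s=0\ \ (s\le t)\}.
\]
This space contains $\alpha\varphi^T$ whenever $\alpha\perp a_0,\dots,a_t$ and $\varphi\perp b_0,\dots,b_{t-1}$. By regularity we can choose $\varphi$ with $\varphi^Tb_t=1$. So $a_{t+1}$ is uniform on a coset of $\{a_0,\dots,a_t\}^\perp$. Likewise, given a regular history ending with $a_{t+1}$, the vector $b_{t+1}$ is uniform on a coset of $\{b_0,\dots,b_t\}^\perp$.

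Each coset has at least $2^{n/5-k}$ elements, and at most $n^22^k$ of them destroy regularity. Hence the history stays regular except with probability $e^{-\Omega(n)}$.

Fix distinct $i,j\in A$. While the history is regular, the indicator of $\{i,j\}$ is outside the span of $a_0,\dots,a_t$. So $a_{t+1}$ takes different values at $i$ and $j$ with conditional probability $1/2$. The probability that the history stays regular and never separates $i$ from $j$ is therefore at most $2^{-k}\le n^{-4}$. If all pairs are separated, each node of $A$ is addressable by Lemma~\ref{lem:cut}(i). A union bound over $i$, $j$ and $\ell$ completes the proof.

\end{document}
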